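\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{definition*}{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Simultaneous Deviations and Perfection in Constrained Weighted Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fixary, Castera and Laraki showed that a weighted network game with budgets and capacities has a network that is stable against changes of one weight at a time, provided payoffs are continuous and quasiconcave in each weight. We prove a stronger existence theorem, in which each agent may rearrange a whole block of weights in which her payoff is quasiconcave. Their theorem follows by taking blocks of size one.
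For continuous payoffs that are quasiconcave in an agent's own weights, we obtain two consequences. With positive externalities, fully stable networks exist on every hypergraph. Without externalities, some network resists every group deviation whose raised coalitions form a forest, and we determine exactly which sets of raised coalitions can be allowed.
We then allow all group deviations. For continuous, nonnegative, nondecreasing and concave payoffs without externalities, and coalitions of size at most $r \geq 2$, there is a coalitionwise stable network at which no group can multiply the payoff of each of its members by more than $2-1/r$. This constant is optimal for every $r$.
Finally, trembling-hand equilibria exist in every continuous and componentwise monotonic game, with no fixed-sign condition.
\end{abstract}

\begin{highlights}
\item The existence theorem for coalitionwise stability is extended from single weights to blocks of weights.
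\item Continuity, own-weight quasiconcavity and positive externalities give fully stable networks on every hypergraph.
\item For continuous, nonnegative, nondecreasing concave payoffs without externalities, the optimal approximation of strong stability is $2-1/r$.
\item Continuity and componentwise monotonicity give trembling-hand equilibria.
\end{highlights}

\end{frontmatter}

\section{Introduction}

The pairwise stability of Jackson and Wolinsky \cite{JW} tests a network one link at a time: either endpoint may delete a link, and both must agree to add it. Bich and Morhaim \cite{BM} let links carry continuous weights and proved that stable networks then exist if payoffs are continuous and componentwise quasiconcave. Fixary, Castera and Laraki \cite{FCL} (see also \cite{CFL}) carried this theorem over to games in which weights are attached to coalitions, coalitions have capacities, and agents have budgets. They call the resulting notion \emph{coalitionwise stability}. Following Selten \cite{Selten} and Bich and Teteryatnikova \cite{BT}, they also define perturbed and trembling-hand equilibria. The former exist under the same assumptions. The latter are shown to exist when each payoff is monotonic in each of the agent's weights, in a direction that does not depend on the rest of the network.

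Once budgets are present, testing one weight at a time is a weak requirement. If payoffs are nondecreasing, every network that exhausts the budgets passes the test, even when two agents would gladly abandon their partners for each other. Castera, Fixary and Laraki \cite{CFL} therefore proposed \emph{full stability}, under which the members of a coalition may cut other weights in order to raise their common one. With budgets, they prove existence for bipartite graphs and separable concave payoffs with positive externalities. For other graphs and for hypergraphs, they report that they cannot go beyond the theorem of Aharoni and Fleiner \cite{AF}, which corresponds to linear payoffs without externalities. The paper \cite{FCL} closes with two questions: whether one can treat simultaneous changes of several coalitions, in the spirit of strong stability \cite{DM,JvdN}, and whether its monotonicity assumption can be weakened. We answer both.

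Our first objective is to strengthen the existence theorem. Divide the coalitions of each agent into blocks, and suppose that payoffs are continuous and quasiconcave in each block. We show that there is a network, together with one \emph{vetoer} in each coalition, at which no agent gains by rearranging a block, although she may lower any of its weights and raise all those for which she is the vetoer (Theorem \ref{thm_main}). The network can be chosen to be a perturbed equilibrium. Blocks of size one give Theorems 3.1 and 4.1 of \cite{FCL}. With one block per agent and positive externalities, we obtain fully stable networks on every hypergraph, without separability or concavity. With one block per agent and no externalities, the network resists every group deviation whose raised coalitions form a forest, or merely have a tree among their components (Theorem \ref{thm_tree}). No further set of raised coalitions can be allowed, even for linear payoffs (Theorem \ref{thm_sharp}).

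Our second objective is to measure what the remaining deviations can achieve. Suppose that payoffs are continuous, nonnegative, nondecreasing and concave, that there are no externalities, and that coalitions have at most $r \geq 2$ members. Then some coalitionwise stable network admits no deviation that multiplies the payoff of every deviator by more than $2-1/r$. With externalities we obtain the factor $2$, and both statements have ordinal versions for quasiconcave payoffs (Theorem \ref{thm_approx}). The constant $2-1/r$ is optimal for every $r$ (Theorem \ref{thm_lower}); for graphs it equals $3/2$.

Our last objective concerns perfection. Every continuous and componentwise monotonic game has a network that is both a perturbed and a trembling-hand equilibrium. The two notions coincide if each payoff, as a function of any one of the agent's weights, is always strictly monotonic or constant (Theorem \ref{thm_perf}). Without this extra condition, neither notion implies the other.

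Several ideas come from earlier work. Tree deviations were introduced by Ostrovsky \cite{Ostrovsky}. Jagadeesan and Vocke \cite{JV} used a fixed-point argument to exclude them, for arbitrary preferences, in markets with bilateral contracts and a continuum of agents; see also Greinecker and Vocke \cite{GV}. Theorem \ref{thm_tree} is a counterpart of their result with finitely many agents and multilateral coalitions, in which quasiconcavity replaces the continuum. The quotas in the proof of Theorem \ref{thm_main} adapt the rationing of Dr\`eze \cite{Dreze}, and the proof of Theorem \ref{thm_approx} adjusts welfare weights in the manner of Negishi \cite{Negishi}. Multiplicative relaxations of stability have been studied for contribution games \cite{AH}, fractional matchings \cite{CFKV} and matchings with budgets \cite{KI}. We have not found the constant $2-1/r$ for arbitrary group deviations in that literature.

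\section{The Model}

We use the model of \cite{FCL}.

\begin{definition}[Constrained network game]
A \emph{constrained network game} $G$ consists of a finite set $I$ of agents, a nonempty set $E$ of nonempty subsets of $I$ called coalitions, budgets $b_i>0$, capacities $c_e \in (0,1]$, and payoff functions $u_i : X \to \R$, where $X=\prod_{e \in E}[0,c_e]$. Write $E_i=\{e \in E : i \in e\}$ and $s_i(x)=\sum_{e \in E_i}x_e$. The set of \emph{feasible networks} is
$$\F=\{x \in X : s_i(x) \leq b_i \text{ for all } i \in I\}. \quad \Diamond$$
\end{definition}

We assume that every $E_i$ is nonempty. Coalitions of capacity zero can be deleted, and an infinite budget can be replaced by $|E|+1$. For $B \subset E$, we write $X_B=\prod_{e \in B}[0,c_e]$, and $(y_B,x_{-B})$ is the network that agrees with $y$ on $B$ and with $x$ elsewhere. For $x \in \F$, the largest feasible value of the weight of $e$, given the other weights, is
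$$\mu_e(x)=\min\Big\{c_e,\ x_e+\min_{i \in e}\big(b_i-s_i(x)\big)\Big\}.$$
A \emph{section} is a function $u_i(\cdot,x_{-e})$ on $[0,c_e]$ with $i \in e$. We say that $G$:
\begin{enumerate}
\item is \emph{continuous}, \emph{linear}, \emph{nondecreasing} or \emph{quasiconcave} if every $u_i$ has that property on $X$;
\item is \emph{componentwise quasiconcave} (resp. \emph{componentwise monotonic}) if every section is quasiconcave (resp. monotonic);
\item is \emph{own-weight quasiconcave} if every function $u_i(\cdot,x_{-E_i})$ is quasiconcave on $X_{E_i}$;
\item has \emph{positive externalities} (resp. \emph{no externalities}) if $u_i$ is nondecreasing (resp. constant) in $x_f$ on $X$ whenever $i \notin f$.
\end{enumerate}
A \emph{block structure} is a family $\B=(\B_i)_{i \in I}$, where $\B_i$ is a partition of $E_i$. The game is \emph{$\B$-quasiconcave} if $u_i(\cdot,x_{-B})$ is quasiconcave on $X_B$ for all $i \in I$, $B \in \B_i$ and $x \in X$. The finest block structure gives componentwise quasiconcavity, and the coarsest gives own-weight quasiconcavity.

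\section{Stability Against Simultaneous Deviations}

We begin with the notions and the theorem that we extend.

\begin{definition*}[Fixary--Castera--Laraki \cite{FCL}]
A network $x \in \F$ is \emph{coalitionwise stable} if, for every $e \in E$:
\begin{enumerate}
\item for all $d \in [0,x_e)$ and all $i \in e$, $u_i(d,x_{-e}) \leq u_i(x)$;
\item for all $d \in (x_e,\mu_e(x)]$, some $i \in e$ has $u_i(d,x_{-e}) \leq u_i(x)$.
\end{enumerate}
It is a \emph{perturbed equilibrium} if there is a sequence $(\varepsilon^n,\eta^n,x^n) \to (\mathbf{0},\mathbf{0},x)$, with $0<\varepsilon^n_e<c_e/2$ and $0<\eta^n_i<b_i$, such that $x^n$ belongs to
$$\F^n=\Big\{z \in \prod_{e \in E}[\varepsilon^n_e,c_e-\varepsilon^n_e] : s_i(z) \leq b_i-\eta^n_i \text{ for all } i \in I\Big\}$$
and satisfies conditions 1 and 2 for all $d$ with $(d,x^n_{-e}) \in \F^n$. The set of perturbed equilibria is denoted by $\mathcal{P}(G)$. $\Diamond$
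\end{definition*}

\begin{theorem*}[Fixary--Castera--Laraki \cite{FCL}, Theorems 3.1 and 4.1]
A continuous and componentwise quasiconcave game has a coalitionwise stable network and a perturbed equilibrium.
\end{theorem*}

\subsection{Veto Stability}

Coalitionwise stability allows the member who refuses an increase to depend on the increase proposed. We name that member in advance, and ask her refusal to survive any rearrangement of the block.

\begin{definition}[Veto stable network]
Let $\B$ be a block structure. A network $x \in \F$ is \emph{$\B$-veto stable} if one can choose a member $v(e)$ of each coalition $e$ so that
$$u_i(y_B,x_{-B}) \leq u_i(x)$$
for all $i \in I$, all $B \in \B_i$, and all $y_B \in X_B$ satisfying:
\begin{enumerate}
\item $s_i(y_B,x_{-B}) \leq b_i$;
\item $y_e \leq x_e$ for every $e \in B$ with $v(e) \neq i$. $\Diamond$
\end{enumerate}
\end{definition}

For any $\B$, such a network is coalitionwise stable. Indeed, the definition covers a decrease of $x_e$ by any member of $e$, and a feasible increase of $x_e$ by $v(e)$. Our main theorem therefore contains the theorem above.

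\begin{theorem} \label{thm_main}
Let $\B$ be a block structure. Every continuous and $\B$-quasiconcave constrained network game has a $\B$-veto stable network that is also a perturbed equilibrium.
\end{theorem}

\begin{proof}
See \ref{pf_main}.
\end{proof}

\subsection{Full Stability and Tree Stability}

We now let a group of agents raise coalitions contained in the group and lower coalitions that meet it.

\begin{definition}[Deviation]
A \emph{deviation} from $x \in \F$ is a pair $(S,y)$, with $\emptyset \neq S \subset I$ and $y \in \F$, such that $y_e \leq x_e$ whenever $e \not\subset S$, and $y_e=x_e$ whenever $e \cap S=\emptyset$. Its \emph{raised set} is $\{e \in E : y_e>x_e\}$. It is \emph{profitable} if $u_i(y)>u_i(x)$ for all $i \in S$. $\Diamond$
\end{definition}

A feasible network is \emph{strongly stable} if it has no profitable deviation. This is the weighted form of the notion of Dutta and Mutuswami \cite{DM}; Jackson and van den Nouweland \cite{JvdN} also allow some deviators to be indifferent. A feasible network $x$ is \emph{fully stable} \cite{CFL} if it has no profitable deviation $(S,y)$ of either of two kinds: $S$ is a single agent and $y \leq x$; or $S$ is a coalition $e \in E$, $y_e \geq x_e$, and $y_f \leq x_f$ for all $f \neq e$.

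For $D \subset E$, let $V(D)$ be the union of the coalitions in $D$. Let $\Gamma(D)$ be the bipartite graph with sides $V(D)$ and $D$ in which $i$ is adjacent to $e$ when $i \in e$.

\begin{definition}[Tree stable network]
A set $D \subset E$ is \emph{tree-like} if it is empty or if some connected component of $\Gamma(D)$ is a tree. A feasible network is \emph{tree stable} if it has no profitable deviation with a tree-like raised set. $\Diamond$
\end{definition}

Only the raised set is restricted, and the deviators may lower any number of their weights. A single coalition is tree-like, so tree stability implies full stability.

\begin{theorem} \label{thm_tree}
Let $G$ be continuous and own-weight quasiconcave. There is $x \in \mathcal{P}(G)$ with the following properties.
\begin{enumerate}
\item For every deviation $(S,y)$ from $x$ with a tree-like raised set, some $i \in S$ satisfies $u_i(y_{E_i},x_{-E_i}) \leq u_i(x)$.
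\item If $G$ has positive externalities, then $x$ is fully stable.
\item If $G$ has no externalities, then $x$ is tree stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x$ and $v$ from Theorem \ref{thm_main}, for the coarsest block structure. Let $(S,y)$ be a deviation with a tree-like raised set. We claim that some $i \in S$ is the vetoer of every raised coalition to which she belongs.

If the raised set is empty, any $i \in S$ will do. Otherwise, let $D$ be the set of coalitions in a component that is a tree. This tree has $|V(D)|+|D|$ vertices and $\sum_{e \in D}|e|$ edges, so
$$\sum_{e \in D}\big|e \setminus \{v(e)\}\big|=|V(D)|-1.$$
Hence some $i \in V(D) \subset S$ lies in none of the sets $e \setminus \{v(e)\}$, $e \in D$. All raised coalitions containing $i$ belong to $D$, and the claim follows.

Since $s_i(y) \leq b_i$, veto stability gives $u_i(y_{E_i},x_{-E_i}) \leq u_i(x)$. This proves parts 1 and 3. In a deviation considered by full stability, a raised coalition contains every member of $S$. Thus $y_f \leq x_f$ for all $f \notin E_i$, and positive externalities give $u_i(y) \leq u_i(y_{E_i},x_{-E_i}) \leq u_i(x)$.
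\end{proof}

Separable concave payoffs are own-weight concave. Part 2 therefore removes bipartiteness, separability and concavity from the existence statement of \cite[Theorem 5.4]{CFL} for continuous weights. Unlike that result, it provides no algorithm and does not cover integer weights. Full stability can fail with negative externalities, and it can fail under componentwise quasiconcavity alone \cite[Theorems 4.5 and 4.6]{CFL}. The next example shows that positive externalities would not suffice in part 3.

\begin{example}
Let $e=\{1,2\}$ and $f=\{2,3\}$, with unit budgets and capacities, and let $u_1=2x_f-x_e$, $u_2=x_e+x_f$ and $u_3=2x_e-x_f$. At any nonzero network, agent 1 or agent 3 gains by cutting a weight. At the zero network, all three agents gain by raising both weights to $1/2$. $\Diamond$
\end{example}

The class of tree-like sets cannot be enlarged, whatever the hypergraph and the constraints.

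\begin{theorem} \label{thm_sharp}
Fix $I$, $E$, the budgets and the capacities, and let $D \subset E$ be a set that is not tree-like. There are linear payoffs without externalities for which every feasible network has a profitable deviation whose raised set is either empty or equal to $D$.

Consequently, a strongly stable network exists for all continuous, own-weight quasiconcave payoffs without externalities if and only if $\Gamma(E)$ is a forest.
\end{theorem}

\begin{proof}
Each component of $\Gamma(D)$ contains a cycle. Orient one such cycle cyclically, and attach the other vertices of the component to it by a forest directed towards the cycle. Every vertex now has one outgoing arc, and no edge is used in both directions. We obtain $f(i) \in D \cap E_i$ for $i \in V(D)$, and $h(e) \in e$ for $e \in D$, with $f(h(e)) \neq e$. Define
$$u_i(x)=|E|\,x_{f(i)}-\sum_{e \in E_i \setminus \{f(i)\}}x_e \quad \text{for } i \in V(D),$$
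and $u_i(x)=-s_i(x)$ for the other agents.

Every coalition $e$ has a member whose payoff is strictly decreasing in $x_e$: take $h(e)$ if $e \in D$, and any member otherwise. So every nonzero feasible network has a profitable deviation with an empty raised set. Starting from the zero network, let $V(D)$ raise every weight in $D$ to a small $t>0$. This is feasible, and it gives each deviator at least $t$.

If $\Gamma(E)$ is a forest, every subset of $E$ is tree-like and Theorem \ref{thm_tree} applies. Otherwise, apply the first statement to the set of coalitions on a cycle of $\Gamma(E)$.
\end{proof}

\subsection{Approximate Strong Stability}

The game just constructed has decreasing payoffs. When payoffs are nondecreasing, strong stability can still fail, but we can bound the failure.

\begin{theorem} \label{thm_approx}
Let $G$ be continuous, nondecreasing and quasiconcave, and let $r \geq 2$ be an integer with $|e| \leq r$ for all $e \in E$. Set $\alpha=2-1/r$ if $G$ has no externalities, and $\alpha=2$ otherwise. There is a coalitionwise stable network $x$ such that, for every deviation $(S,y)$ from $x$, some $i \in S$ satisfies
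$$u_i(y/\alpha) \leq u_i(x).$$
If, in addition, each $u_i$ is concave and $u_i(\mathbf{0}) \geq 0$, this agent satisfies $u_i(y) \leq \alpha\,u_i(x)$.
\end{theorem}

\begin{proof}
See \ref{pf_approx}.
\end{proof}

Neither the size of the group nor the raised set is restricted, and the deviators may keep their weights with outsiders. The constant does not depend on the number of agents. It is also the best possible one for games without externalities.

\begin{theorem} \label{thm_lower}
Let $r \geq 2$ and $1 \leq \alpha<2-1/r$. There is a linear, nondecreasing game without externalities, with all coalitions of size $r$, in which every feasible network $x$ has a deviation $(S,y)$ such that $|S|=r+1$ and $u_i(y)>\alpha\,u_i(x)$ for all $i \in S$.
\end{theorem}

\begin{proof}
See \ref{pf_lower}.
\end{proof}

In particular, no constant below $2$ is valid for all coalition sizes.

\section{Perfect Equilibria}

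We recall the second refinement of \cite{FCL} and what is known about it.

\begin{definition*}[Fixary--Castera--Laraki \cite{FCL}]
A network $x \in \F$ is a \emph{trembling-hand equilibrium} if there is a sequence $x^n \to x$ in $\mathrm{int}(\F)$ such that, for all $n$ and all $e \in E$:
\begin{enumerate}
\item for all $d \in [0,x_e)$ and all $i \in e$, $u_i(d,x^n_{-e}) \leq u_i(x_e,x^n_{-e})$;
\item for all $d \in (x_e,\mu_e(x)]$, some $i \in e$ has $u_i(d,x^n_{-e}) \leq u_i(x_e,x^n_{-e})$.
\end{enumerate}
The set of these networks is denoted by $\mathcal{T}(G)$. $\Diamond$
\end{definition*}

\begin{theorem*}[Fixary--Castera--Laraki \cite{FCL}, Theorems 4.2 and 4.3]
Let $G$ be continuous. If every section is strictly monotonic, then $\mathcal{P}(G)=\mathcal{T}(G)$. If every section is monotonic, in a direction that depends only on the agent and the coalition, then $\mathcal{T}(G) \neq \emptyset$.
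\end{theorem*}

Both hypotheses fix the direction of each incentive over the whole of $X$. The next theorem allows it to change.

\begin{theorem} \label{thm_perf}
Let $G$ be continuous and componentwise monotonic.
\begin{enumerate}
\item $\mathcal{P}(G) \cap \mathcal{T}(G) \neq \emptyset$.
\item If every section is strictly monotonic or constant, then $\mathcal{P}(G)=\mathcal{T}(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{pf_perf}.
\end{proof}

For graphs without budgets, existence under componentwise monotonicity was stated in \cite{BT}. According to \cite{FCL}, one step of that proof appears to need strict monotonicity. Part 1 confirms the original statement. Monotonicity cannot be replaced by concavity of the sections \cite[Example 5.3]{FCL}. The extra condition in part 2 cannot be dropped either, even when the directions are fixed.

\begin{example}
Let $I=\{1,2,3,4\}$ and let $E$ consist of the four singletons, with capacities $1$ and budgets $2$. Set
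$$u_1=\min\{x_1,x_2+x_3\}, \qquad u_2=\min\{x_2,x_1+x_3\},$$
$$u_3=-x_3, \qquad u_4=\min\{x_4,x_3\}.$$

The network $(1,1,0,0)$ belongs to $\mathcal{P}(G)$: take all perturbations equal to $1/n$ and $x^n=(1-\frac1n,1-\frac1n,\frac1n,\frac1n)$. It does not belong to $\mathcal{T}(G)$, because agent 4 gains by leaving $0$ whenever $x^n_3>0$.

The network $(\frac12,\frac12,0,1)$ belongs to $\mathcal{T}(G)$: take $x^n=(\frac12-\frac1n,\frac12-\frac1n,\frac1n,1-\frac1n)$. It does not belong to $\mathcal{P}(G)$. Indeed, for large $n$, stability in $\F^n$ would require $x^n_1 \geq x^n_2+x^n_3$ and $x^n_2 \geq x^n_1+x^n_3$, whereas $x^n_3>0$. $\Diamond$
\end{example}

\section{Some Applications}

We return to three models of \cite[Section 5]{FCL}.

\subsection{The Linear Congestion Co-author Game}

Suppose that the congestion coefficient $\beta_i \geq 0$ of a researcher is the same in all her projects, so that
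$$u_i(x)=\sum_{e \in E_i}x_e\Big(\alpha_{i,e}-\beta_i\sum_{j \in e}s_j(x)\Big)-\gamma_i s_i(x)-\kappa_i s_i(x)^2, \qquad \kappa_i \geq 0.$$
As a function of the weights in $E_i$, this is an affine function minus
$$\beta_i\sum_{j \in I}\Big(\sum_{e \in E_i \cap E_j}x_e\Big)^2+\kappa_i s_i(x)^2,$$
so it is concave. By Theorem \ref{thm_tree}, there is a perturbed equilibrium at which each project has a member who refuses to expand it, even if she may cut her other projects in order to do so.

\subsection{The Two-way Flow Game}

Here a payoff is a sum of products of distinct weights, taken along communication paths, minus a linear cost. Every section is therefore affine, although the sign of its slope may depend on the network. Only perturbed equilibria are obtained for this game in \cite{FCL}. Theorem \ref{thm_perf} gives $\mathcal{P}(G)=\mathcal{T}(G) \neq \emptyset$ for all values of the parameters.

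\subsection{The Public-Good Provision Game}

Up to a constant, the payoff of agent $i$ is
$$v_i\Big(a_i+\sum_{e \in E_i}x_e\sum_{j \in e \setminus \{i\}}a_j\Big),$$
where the efforts $a_j \geq 0$ are fixed. This game has no externalities in our sense. If the benefit functions $v_i$ are continuous and quasiconcave, Theorem \ref{thm_tree} gives a tree stable perturbed equilibrium. If they are continuous and nondecreasing, Theorem \ref{thm_approx} applies with $\alpha=2-1/r$.

\section{Further Remarks}

For own-weight quasiconcave payoffs without externalities, the obstacle to strong stability is neither the size of a deviating group nor the number of weights that it cuts. It is the presence of cycles among the weights that it raises. For nondecreasing payoffs, Theorems \ref{thm_approx} and \ref{thm_lower} give the exact worst-case gain from such cycles.

We leave three questions open. We do not know whether a single network can always satisfy the conclusions of both Theorem \ref{thm_tree} and Theorem \ref{thm_approx} when both apply. We have not shown that the factor $2$ for games with externalities is optimal for a fixed $r$. Finally, our existence proofs rest on fixed-point theorems and do not address computation.

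\appendix

\section{Proof of Theorem \ref{thm_main}} \label{pf_main}

Write $t^+=\max\{t,0\}$. For $B \subset E$, $q \in \R_+^B$ and $\rho \geq 0$, let
$$K(q,\rho)=\Big\{y \in \R^B : \mathbf{0} \leq y \leq q,\ \sum_{e \in B}y_e \leq \rho\Big\}.$$

\begin{lemma} \label{lem_K}
The correspondence $K$ is continuous, with nonempty compact convex values.
\end{lemma}

\begin{proof}
It has a closed graph and is locally bounded, so only lower hemicontinuity needs an argument. Let $(q^n,\rho^n) \to (q,\rho)$ and $y \in K(q,\rho)$. Set
$$z^n_e=\min\{y_e,q^n_e\}, \qquad \delta^n=\Big(\sum_{e \in B}z^n_e-\rho^n\Big)^+, \qquad y^n_e=(z^n_e-\delta^n)^+.$$
Then $z^n \to y$ and $\delta^n \to 0$, so $y^n \to y$. Either $y^n=\mathbf{0}$, or some coordinate of $z^n$ has been lowered by the full amount $\delta^n$. In both cases $y^n \in K(q^n,\rho^n)$.
\end{proof}

\subsection{Existence of a veto stable network}

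For every pair $(i,e)$ with $i \in e$, introduce a demand $d_{i,e} \in [0,c_e]$ and a quota $q_{i,e} \in [0,c_e]$. Given $(d,q)$, define
$$x_e=\min_{i \in e}d_{i,e}, \qquad \sigma_{i,e}=(q_{i,e}-d_{i,e})^+, \qquad \rho_{i,B}=\Big(b_i-\sum_{e \in E_i \setminus B}x_e\Big)^+.$$
Let $\Phi(d,q)$ be the set of pairs $(d',q')$ such that:
\begin{enumerate}
\item for all $i \in I$ and $B \in \B_i$, the vector $d'_{i,B}=(d'_{i,e})_{e \in B}$ maximizes $u_i(\cdot,x_{-B})$ on $K(q_{i,B},\rho_{i,B})$;
\item for all $e \in E$ and $i \in e$, $q'_{i,e}=c_e+\sigma_{i,e}-\max_{j \in e}\sigma_{j,e}$.
\end{enumerate}
Since $\sigma_{j,e} \in [0,c_e]$, we have $q'_{i,e} \in [0,c_e]$. By Lemma \ref{lem_K} and Berge's theorem, $\Phi$ is upper hemicontinuous with nonempty compact values. These values are convex by $\B$-quasiconcavity. Kakutani's theorem gives a fixed point $(d,q)$.

At the fixed point $d \leq q$, so $\sigma_{i,e}=q_{i,e}-d_{i,e}$, and condition 2 becomes
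$$d_{i,e}=c_e-\max_{j \in e}\sigma_{j,e}.$$
The right-hand side does not depend on $i$. Hence $d_{i,e}=x_e$ for all $i \in e$. Let $v(e)$ be a member $j$ of $e$ that maximizes $\sigma_{j,e}$. Condition 2 gives $q_{v(e),e}=c_e$.

The network $x$ is feasible. Indeed, if $s_i(x)>0$, choose $B \in \B_i$ with $\sum_{e \in B}x_e>0$. Since $x_B=d_{i,B}$, we have $0<\sum_{e \in B}x_e \leq \rho_{i,B}$, which implies $s_i(x) \leq b_i$.

Now let $i$, $B$ and $y_B$ be as in the definition of veto stability. If $v(e)=i$, then $y_e \leq c_e=q_{i,e}$. For the other $e \in B$, we have $y_e \leq x_e \leq q_{i,e}$. Also $\sum_{e \in B}y_e \leq \rho_{i,B}$. Thus $y_B \in K(q_{i,B},\rho_{i,B})$, and condition 1 gives $u_i(y_B,x_{-B}) \leq u_i(x)$.

\subsection{Selection of a perturbed equilibrium}

We use the translation of \cite[proof of Theorem 4.1]{FCL}. Set all $\varepsilon^n_e$ and $\eta^n_i$ equal to $1/n$. For large $n$, let $G^n$ be the game with capacities $c^n_e=c_e-2/n$, budgets $b^n_i=b_i-(1+|E_i|)/n$, and payoffs $z \mapsto u_i(z+\varepsilon^n)$. It is continuous and $\B$-quasiconcave, so it has a $\B$-veto stable network $z^n$. Along a subsequence, the vetoers $v$ do not depend on $n$, and $z^n$ converges to some $x \in \F$.

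The map $z \mapsto z+\varepsilon^n$ sends the feasible set of $G^n$ onto $\F^n$, and $z^n$ is coalitionwise stable in $G^n$. The networks $z^n+\varepsilon^n$ therefore show that $x \in \mathcal{P}(G)$.

Fix $i$ and $B \in \B_i$. The vectors $y_B$ allowed at $x$ by the definition of veto stability form the set $K(q,\rho)$, where $q_e=c_e$ if $v(e)=i$, $q_e=x_e$ otherwise, and $\rho=b_i-\sum_{e \in E_i \setminus B}x_e$. Those allowed at $z^n$ in $G^n$ form a set $K(q^n,\rho^n)$ with $(q^n,\rho^n) \to (q,\rho)$. By Lemma \ref{lem_K}, every $y_B \in K(q,\rho)$ is a limit of vectors $y^n_B \in K(q^n,\rho^n)$. Passing to the limit in
$$u_i\big((y^n_B,z^n_{-B})+\varepsilon^n\big) \leq u_i(z^n+\varepsilon^n)$$
shows that $x$ is $\B$-veto stable. $\square$

\section{Proof of Theorem \ref{thm_approx}} \label{pf_approx}

If $G$ has no externalities, set $\theta=1/r$ and $A_i=E_i$. Otherwise, set $\theta=0$ and $A_i=E$. In both cases $u_i$ depends only on the weights in $A_i$, and $\alpha=1+\beta$ with $\beta=1-\theta$. Let $\Delta_i$ be the convex set of vectors in $\R^E$ that are positive on $A_i$, vanish elsewhere, and have coordinates summing to $1$. Call $x \in \F$ \emph{maximal} if $x_e=\mu_e(x)$ for all $e \in E$.

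We first replace preferences by linear valuations that vary with the network, and then solve the problem for such valuations.

\subsection{Linear valuations}

\begin{lemma} \label{lem_val}
For every $\delta>0$, there are continuous maps $g_i : X \to \Delta_i$ and a number $\epsilon>0$ such that, for all $i \in I$ and $x,z \in X$,
$$g_i(x)\cdot(z-x) \leq \epsilon \quad \Longrightarrow \quad u_i(z)<u_i(x)+\delta.$$
\end{lemma}

\begin{proof}
Fix $i$ and $\bar x \in X$. The set $C=\{z \in X : u_i(z) \geq u_i(\bar x)+\delta/2\}$ is compact and convex. Since $u_i$ is nondecreasing, the projection of $C$ on $\R^{A_i}$ does not meet $\bar x_{A_i}-\R_+^{A_i}$. If $C$ is nonempty, strict separation gives a nonnegative vector $p$, supported in $A_i$, with $\min_{z \in C}p\cdot z>p\cdot\bar x$. After a small perturbation and a normalization, $p \in \Delta_i$. If $C$ is empty, take any $p \in \Delta_i$.

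For all $x$ in some neighborhood of $\bar x$, the inequality $u_i(z) \geq u_i(x)+\delta$ implies $z \in C$ and $p\cdot(z-x)>0$. Cover $X$ by finitely many such neighborhoods, and average the corresponding vectors $p$ by a subordinate partition of unity. This defines a continuous map $g_i : X \to \Delta_i$ such that $g_i(x)\cdot(z-x)>0$ on the compact set $\{(x,z) : u_i(z) \geq u_i(x)+\delta\}$. Choose $\epsilon>0$ smaller than the minimum over each of these sets that is nonempty.
\end{proof}

\begin{lemma} \label{lem_lin}
Let $g_i : X \to \Delta_i$ be continuous maps and let $\epsilon>0$. There is a maximal network $x$ with the following property. If $\emptyset \neq S \subset I$, $y \in \F$, and $y_e \leq x_e$ for all $e \not\subset S$, then some $i \in S$ satisfies
$$g_i(x)\cdot y \leq \alpha\,g_i(x)\cdot x+\epsilon.$$
\end{lemma}

The next three subsections prove this lemma.

\subsection{Prices and welfare weights}

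Let $N=|I|$, and choose $M>1$ so large that
\begin{equation} \label{eq_M}
(r|E|+N)(NM+2)^{1/2} \leq \epsilon M.
\end{equation}
Consider triples $(x,\pi,\lambda)$ in the box $X \times [0,NM+1]^I \times [1,M]^I$. Here $\pi_i$ is a price for the budget of $i$, and $\lambda_i$ is her welfare weight. Define
$$a_{i,e}=\lambda_i g_{i,e}(x), \qquad m_e=\sum_{i \in I}a_{i,e}-\sum_{i \in e}\pi_i,$$
$$U_i=\sum_{e \in E}a_{i,e}x_e, \qquad L_i=\sum_{e \in E_i}(\pi_i-a_{i,e})^+x_e.$$
The quantity $L_i$ is what $i$ would save, at her price, by dropping the coalitions that are worth less to her than the budget they use.

Add the increments $m_e$, $s_i(x)-b_i$ and $L_i-\beta U_i$ to the coordinates $x_e$, $\pi_i$ and $\lambda_i$ respectively, and project the result on the box. By Brouwer's theorem, this map has a fixed point $(x,\pi,\lambda)$. There, a coordinate with a positive increment is at its upper bound, and a coordinate with a negative increment is at its lower bound.

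If $s_i(x)>b_i$, then $\pi_i=NM+1$, so $m_e<0$ and $x_e=0$ for all $e \in E_i$, a contradiction. Thus $x \in \F$, and
\begin{equation} \label{eq_kkt}
\pi_i>0 \Rightarrow s_i(x)=b_i, \qquad x_e>0 \Rightarrow m_e \geq 0, \qquad x_e<c_e \Rightarrow m_e \leq 0.
\end{equation}
We have $a_{i,e}>0$ for $i \in e$. So if $x_e<c_e$, some member of $e$ has a positive price and exhausts her budget. Hence $x$ is maximal.

\subsection{A bound on the savings $L_i$}

Let $w_i=(1+\pi_i)^{-\theta} \in (0,1]$. We claim that, whenever $x_e>0$,
\begin{equation} \label{eq_edge}
\sum_{i \in e}w_i(\pi_i-a_{i,e})^+ \leq \beta\sum_{i \in I}w_i a_{i,e}+r.
\end{equation}
If $\theta=0$, this follows from $m_e \geq 0$.

Suppose that $\theta=1/r$, so that $a_{i,e}=0$ for $i \notin e$. Put $a=\sum_{i \in e}a_{i,e}>0$ and $t_i=a_{i,e}/a$. Since $m_e \geq 0$, we have $a \geq \sum_{j \in e}\pi_j$. In particular $a_{i,e} \geq t_i\pi_i$, so $(\pi_i-a_{i,e})^+ \leq (1-t_i)\pi_i$. The left-hand side of (\ref{eq_edge}) is therefore at most
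\begin{equation} \label{eq_split}
\sum_{i \in e}(1-t_i)w_i\pi_i=\sum_{j \in e}t_j\sum_{i \in e \setminus \{j\}}w_i\pi_i.
\end{equation}
By the weighted inequality of arithmetic and geometric means,
$$\frac{w_i\pi_i}{w_j} \leq (1+\pi_i)^{1-\theta}(1+\pi_j)^{\theta} \leq \beta(1+\pi_i)+\theta(1+\pi_j).$$
Sum this over the at most $r-1$ agents $i \in e \setminus \{j\}$. Since $(r-1)\theta=\beta$, we get
$$\sum_{i \in e \setminus \{j\}}w_i\pi_i \leq \beta w_j\sum_{i \in e}(1+\pi_i) \leq \beta w_j(a+r) \leq \beta w_j a+r.$$
Substituting in (\ref{eq_split}) proves (\ref{eq_edge}).

Multiply (\ref{eq_edge}) by $x_e \leq 1$ and sum over $e$ to obtain
$$\sum_{i \in I}w_i(L_i-\beta U_i) \leq r|E|.$$
If a term of this sum is negative, then $\lambda_i=1$ and $U_i \leq 1$, so the term is at least $-1$. Every term is thus at most $r|E|+N$. If a term is positive, then $\lambda_i=M$. Since $1/w_i \leq (NM+2)^{1/2}$, inequality (\ref{eq_M}) then gives $L_i-\beta U_i \leq \epsilon M$. In all cases,
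\begin{equation} \label{eq_L}
L_i \leq \beta U_i+\epsilon\lambda_i \qquad (i \in I).
\end{equation}

\subsection{A bound on the gain of a group}

Let $S$ and $y$ be as in Lemma \ref{lem_lin}. By (\ref{eq_kkt}) and the feasibility of $y$, we have $\pi_i(s_i(y)-s_i(x)) \leq 0$ for all $i$. Hence
$$\sum_{i \in S}\lambda_i\,g_i(x)\cdot(y-x) \leq \sum_{e \in E}k_e(y_e-x_e), \quad \text{where } k_e=\sum_{i \in S}a_{i,e}-\sum_{i \in S \cap e}\pi_i.$$
If $y_e>x_e$, then $e \subset S$ and $x_e<c_e$, so $k_e \leq m_e \leq 0$. If $y_e \leq x_e$, then $0 \leq x_e-y_e \leq x_e$ and $-k_e \leq \sum_{i \in S \cap e}(\pi_i-a_{i,e})^+$. In both cases,
$$k_e(y_e-x_e) \leq \sum_{i \in S \cap e}(\pi_i-a_{i,e})^+x_e.$$
Summing over $e$ and using (\ref{eq_L}), we obtain
$$\sum_{i \in S}\lambda_i\,g_i(x)\cdot(y-x) \leq \sum_{i \in S}L_i \leq \sum_{i \in S}\lambda_i\big(\beta\,g_i(x)\cdot x+\epsilon\big).$$
All the $\lambda_i$ are positive, so some $i \in S$ satisfies $g_i(x)\cdot(y-x) \leq \beta\,g_i(x)\cdot x+\epsilon$. This proves Lemma \ref{lem_lin}.

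\subsection{Passage to the limit}

Apply Lemma \ref{lem_val} with $\delta=1/n$, and then Lemma \ref{lem_lin}, to obtain a maximal network $x^n$. Along a subsequence, $x^n \to x$. The network $x$ is maximal because each $\mu_e$ is continuous. As payoffs are nondecreasing, it is coalitionwise stable.

Let $(S,y)$ be a deviation from $x$. Define $y^n_e=y_e$ if $e \subset S$, and $y^n_e=\min\{y_e,x^n_e\}$ otherwise. Then $y^n \in \F$, because $\mathbf{0} \leq y^n \leq y$, and $y^n \to y$. Lemma \ref{lem_lin} gives an agent $i \in S$ with $g_i(x^n)\cdot(y^n/\alpha-x^n) \leq \epsilon/\alpha \leq \epsilon$, where $g_i$ and $\epsilon$ are those of step $n$. By Lemma \ref{lem_val},
$$u_i(y^n/\alpha)<u_i(x^n)+1/n.$$
The same agent occurs for infinitely many $n$, and she satisfies $u_i(y/\alpha) \leq u_i(x)$. Finally, if $u_i$ is concave and $u_i(\mathbf{0}) \geq 0$, then $u_i(y)/\alpha \leq u_i(y/\alpha)$. $\square$

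\section{Proof of Theorem \ref{thm_lower}} \label{pf_lower}

Choose $\delta \in (0,1/2)$ so small that the numbers
$$m=\frac{1}{r(1-\delta)}<1 \qquad \text{and} \qquad t=\frac{1-m}{r}$$
satisfy
\begin{equation} \label{eq_delta}
t-\delta>(\alpha-1)m.
\end{equation}
This is possible because, at $\delta=0$, the inequality reads $1-1/r>\alpha-1$.

\subsection{Construction of the game}

Let $I=\{1,\dots,n\}$, let $E$ be the set of all $r$-element subsets of $I$, and let all budgets and capacities equal $1$. Each coalition $e$ has one \emph{beneficiary} $h(e) \in e$, and
$$u_i(x)=\sum_{e\,:\,h(e)=i}x_e.$$
Call a set $T$ of $r+1$ agents \emph{balanced} if each of its members is the beneficiary of exactly one of the $r+1$ coalitions contained in $T$.

\begin{lemma} \label{lem_rand}
There is $\kappa>0$ such that, for all large $n$, the beneficiaries can be chosen so that every set of at least $\delta n$ agents contains at least $\kappa n^{r+1}$ balanced sets.
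\end{lemma}

\begin{proof}
Choose the beneficiaries independently and uniformly. A set $T=\{i_0,\dots,i_r\}$ is balanced if $h(T \setminus \{i_k\})=i_{k+1}$ for all $k$ modulo $r+1$. So it is balanced with probability at least $r^{-(r+1)}$. If $|A| \geq \delta n$ and $n$ is large, the number $Y_A$ of balanced subsets of $A$ therefore has mean at least $2\kappa n^{r+1}$, where $\kappa>0$ depends only on $r$ and $\delta$.

We use McDiarmid's inequality \cite{McD}: if $Y$ is a function of $k$ independent random variables, and changing any one of them changes $Y$ by at most $\ell$, then $\Pr(Y \leq \mathbb{E}Y-s) \leq \exp(-2s^2/(k\ell^2))$ for $s>0$. For $Y_A$ we have $k \leq n^r$ and $\ell \leq n$, so
$$\Pr\big(Y_A \leq \kappa n^{r+1}\big) \leq \exp(-2\kappa^2n^r).$$
There are at most $2^n$ sets $A$. Since $r \geq 2$, we have $2^n\exp(-2\kappa^2n^r)<1$ for large $n$.
\end{proof}

Fix such beneficiaries, with $n$ large enough that also $r/(\kappa n) \leq \delta$.

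\subsection{Choice of the deviating group}

Let $x \in \F$. Summing the budget constraints gives
$$\sum_{i \in I}u_i(x)=\sum_{e \in E}x_e \leq \frac{n}{r}.$$
So at most $n/(rm)=(1-\delta)n$ agents have a payoff above $m$, and the set $A=\{i : u_i(x) \leq m\}$ has at least $\delta n$ members.

For a set $T$ of $r+1$ agents, let $W(T)$ be the total weight of the coalitions that meet $T$ in at least two agents. A given coalition meets at most $\binom{r}{2}n^{r-1}$ such sets in this way. Hence
$$\sum_{T}W(T) \leq \frac{n}{r}\binom{r}{2}n^{r-1} \leq rn^r.$$
By Lemma \ref{lem_rand}, some balanced set $S \subset A$ has $W(S) \leq r/(\kappa n) \leq \delta$.

\subsection{The deviation}

Define
$$y_e=\begin{cases}
t & \text{if } e \subset S,\\
x_e & \text{if } e \cap S=\emptyset \text{ or } e \cap S=\{h(e)\},\\
0 & \text{otherwise.}
\end{cases}$$
An agent $i \notin S$ has $s_i(y) \leq s_i(x)$. An agent $i \in S$ belongs to $r$ coalitions inside $S$, and keeps only outside coalitions of which she is the beneficiary. Thus $s_i(y) \leq rt+u_i(x) \leq rt+m=1$, and $(S,y)$ is a deviation from $x$.

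Each $i \in S$ receives $t$ from one coalition inside $S$, and loses at most $W(S)$ of her former payoff. By (\ref{eq_delta}) and $u_i(x) \leq m$,
$$u_i(y) \geq u_i(x)+t-\delta>u_i(x)+(\alpha-1)m \geq \alpha\,u_i(x). \quad \square$$

\section{Proof of Theorem \ref{thm_perf}} \label{pf_perf}

For $z \in X$ and $e \in E$, define the continuous function
$$\varphi_e(z)=\min_{i \in e}\big(u_i(c_e,z_{-e})-u_i(0,z_{-e})\big).$$
Since sections are monotonic, $\varphi_e(z) \geq 0$ implies that the sections $u_i(\cdot,z_{-e})$ of all members of $e$ are nondecreasing. Likewise, $\varphi_e(z) \leq 0$ implies that one of them is nonincreasing.

Let $\mathcal{S}$ be the set of $x \in \F$ for which there is a sequence $x^n \to x$ in $\mathrm{int}(\F)$ such that, for all large $n$ and all $e$,
\begin{equation} \label{eq_S}
x_e>0 \Rightarrow \varphi_e(x^n) \geq 0, \qquad x_e<\mu_e(x) \Rightarrow \varphi_e(x^n) \leq 0.
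\end{equation}
The preceding observation gives $\mathcal{S} \subset \mathcal{T}(G)$.

Given perturbations $(\varepsilon^n,\eta^n)$ and $x^n \in \F^n$, let $\mu^n_e$ be the largest $d$ with $(d,x^n_{-e}) \in \F^n$. Consider the condition that, for all $e$,
\begin{equation} \label{eq_P}
x^n_e>\varepsilon^n_e \Rightarrow \varphi_e(x^n) \geq 0, \qquad x^n_e<\mu^n_e \Rightarrow \varphi_e(x^n) \leq 0.
\end{equation}
By the same observation, (\ref{eq_P}) implies that $x^n$ is stable in $\F^n$. Moreover, if $(\varepsilon^n,\eta^n,x^n) \to (\mathbf{0},\mathbf{0},x)$, then $\mu^n_e \to \mu_e(x)$. As $\F^n \subset \mathrm{int}(\F)$, it follows that $x \in \mathcal{S}$ whenever (\ref{eq_P}) holds along the sequence.

\subsection{$\mathcal{S}$ is nonempty}

Take all perturbations equal to $1/n$. For large $n$, the set $\F^n$ is nonempty, compact and convex. By Brouwer's theorem, some $x^n \in \F^n$ equals the projection of $x^n+\varphi(x^n)$ on $\F^n$. Thus $\varphi(x^n)\cdot(z-x^n) \leq 0$ for all $z \in \F^n$. Varying one coordinate of $z$ gives (\ref{eq_P}). Any limit point of $(x^n)$ belongs to $\mathcal{S}$.

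\subsection{$\mathcal{S}$ is contained in $\mathcal{P}(G)$}

Let $x \in \mathcal{S}$, with sequence $(x^n)$. We choose the perturbations in the manner of \cite[proof of Theorem 4.2]{FCL}:
$$\varepsilon^n_e=\begin{cases}x^n_e & \text{if } x_e=0,\\ c_e-x^n_e & \text{if } x_e=c_e,\\ 1/n & \text{otherwise,}\end{cases}
\qquad
\eta^n_i=\begin{cases}b_i-s_i(x^n) & \text{if } s_i(x)=b_i,\\ 1/n & \text{otherwise.}\end{cases}$$
These numbers are positive and tend to $0$, and $x^n \in \F^n$ for large $n$. If $x_e=0$, then $x^n_e=\varepsilon^n_e$. If $x_e=\mu_e(x)$, then either $x_e=c_e$ or a member of $e$ exhausts her budget at $x$; in both cases $x^n_e=\mu^n_e$. So (\ref{eq_S}) implies (\ref{eq_P}), and $x \in \mathcal{P}(G)$. This proves part 1.

\subsection{Sections that are strictly monotonic or constant}

Under the hypothesis of part 2, $\varphi_e(z)<0$ implies that some member of $e$ strictly gains from every decrease of the weight of $e$, the other weights being $z_{-e}$. Similarly, $\varphi_e(z)>0$ implies that all members strictly gain from every increase. Hence the sequence of any trembling-hand equilibrium satisfies (\ref{eq_S}), and the sequence of any perturbed equilibrium satisfies (\ref{eq_P}). Both $\mathcal{T}(G)$ and $\mathcal{P}(G)$ are thus contained in $\mathcal{S}$, and the three sets are equal. $\square$

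\end{document}
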